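# Exact Bayesian inference for bivariate ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expert ranks $n$ objects, a user ranks $m$ of them, and the user's complete ranking is to be predicted from a copula model for their latent grades. We solve this problem exactly for a family of copulas that covers all values of Kendall's tau in $(-1,1)$, and for a nonparametric prior centred on that family. The marginal rank likelihood is a sum over lattice paths and is evaluated in $O(nm)$ operations. The predictive distribution is sampled exactly, and the Bayes ranking for the Kendall distance is found in $O(n^2m)$ operations. The model need not be true for this ranking to be good. Over all stochastically increasing copulas, its regret against an oracle is minimax up to a logarithmic factor, and it adapts to the faster minimax rate for smooth copulas. By contrast, the posterior mode is inconsistent in the correctly specified Farlie–Gumbel–Morgenstern model.

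## 1. Introduction

A recommender system that knows little about a new customer can still consult an expert. Guillotte, Perron and Segers (2018) turned this idea into a Bayesian model. Each of $n$ objects receives a latent grade $X_i$ from the expert and a latent grade $Y_i$ from the user. Given their copula, which has a prior distribution, the pairs $(X_i,Y_i)$ are independent and identically distributed (iid) with continuous margins. One observes the expert's ranking of all objects and the user's ranking of $m$ of them, and predicts the user's complete ranking.

Everything depends on the rank likelihood, an integral in dimension $n+m$. Those authors set out to find copulas for which it is explicit, and obtained a formula for the Farlie–Gumbel–Morgenstern (FGM) family. That formula has exponentially many terms, and the family only reaches $|\tau|\le 2/9$ in Kendall's tau. For other families they used Monte Carlo methods. Their prediction is the mode of the predictive distribution, sought by simulated annealing among $n!/m!$ candidates and scored by the Kendall distance.

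Tractable rank likelihoods are rare. The Gaussian one is handled by simulation or by asymptotics (Hoff, 2007; Hoff, Niu and Wellner, 2014). Proportional hazards give a product formula when the covariate is observed (Savage, 1956; Kalbfleisch and Prentice, 1973). If only the covariate's ranks are observed, an $n$-dimensional integral remains (Borga, Chatterjee and Diaconis, 2025, Proposition 2.2). Riffle shuffles have a closed form (Bayer and Diaconis, 1992), but their copulas are singular.

We show that exact inference is possible at any strength of dependence, and even under a nonparametric prior. The idea is to put both sets of grades on one axis and to sum over their interleavings. If the joint density factorizes on each side of the diagonal, this sum obeys a recursion on an $n\times m$ grid (Section 2). Suppose further that the user's grade is a monotone function of the expert's grade plus Laplace noise. Then the unknown function can be integrated out within the same recursion (Section 4). This yields the predictive probabilities, exact draws and the Bayes ranking (Section 5). We know of no earlier nonparametric prior on copula densities for which inference from ranks is exact in polynomial time.

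A model chosen for tractability will usually be wrong. We prove that this costs at most a logarithmic factor in the minimax sense, provided only that the user's grade increases stochastically with the expert's (Section 6). When $m$ is proportional to $n$, the expected Kendall distance of our ranking exceeds that of an oracle by $O(n^{3/2}\log^{1/2}n)$. For smooth copulas the excess is $O(n^{4/3}\log^{2/3}n)$. For the posterior mode in the FGM model it is of order $n^2$, even when that model is true.

Several ingredients are classical. Integrating out exponential spacings is the device behind the proportional hazards formula. Laplace working likelihoods are familiar in median regression (Yu and Moyeed, 2001; Sriram, Ramamoorthi and Ghosh, 2013). Compound Poisson priors on monotone functions were studied by Reiss and Schmidt-Hieber (2020), and cube-root rates for isotonic quantile estimators are given by Mösching and Dümbgen (2020). All proofs are in the Appendix.

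## 2. Rank likelihood

Let $n\ge2$ and $1\le m\le n$. Ranks increase with grades. The $m$ objects ranked by the user are called *rated*, and they are chosen independently of the grades.

We name each object by its expert rank. The user's complete ranking is then a random permutation $S$, where $S(i)$ is the user's rank of object $i$. The data are a list $b=(b_1,\dots,b_m)$ of the rated objects, from the user's worst to the user's best. The compatible rankings and the rank likelihood are
$$
\mathcal C(b)=\{s: s(b_1)<\dots<s(b_m)\},\qquad L(b)=\mathrm P\{S\in\mathcal C(b)\}.
$$
In particular, $\mathrm P(S=s)=L(s^{-1})$.

Call a distribution on $(0,1)^2$ *single-pair* if it has

- density $\alpha_1(x)\beta_1(y)$ on $x<y$,
- density $\alpha_2(x)\beta_2(y)$ on $x>y$,
- mass $\chi(t)\,dt$ at the diagonal points $(t,t)$.

The name is borrowed from the kernels of Gantmacher and Krein (2002). The five functions are nonnegative, and the margins need not be uniform. Let $\alpha_0$ be the density of $X$, and put
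$$
\alpha^{ij}=\begin{cases}\alpha_0&\text{if $i$ is unrated},\\ \alpha_1&\text{if } i\in\{b_{j+1},\dots,b_m\},\\ \alpha_2&\text{if } i\in\{b_1,\dots,b_j\},\end{cases}
\qquad
\beta^{ij}=\begin{cases}\beta_1&\text{if } b_j\le i,\\ \beta_2&\text{if } b_j>i.\end{cases}
$$

**Theorem 2.1.** *For a single-pair distribution, $L(b)=n!\,F_{nm}(1)$, where $F_{00}=1$ and, for $(i,j)\ne(0,0)$,*
$$
F_{ij}(t)=\int_0^t\bigl\{\alpha^{ij}F_{i-1,j}+\beta^{ij}F_{i,j-1}+\mathbf 1(b_j=i)\,\chi F_{i-1,j-1}\bigr\}(x)\,dx. \tag{1}
$$
*Terms with a negative index are omitted.*

**Corollary 2.2.** *Suppose that $\alpha_0,\alpha_1,\alpha_2,\beta_1,\beta_2,\chi$ are finite linear combinations of functions $t^\gamma\log^k t$, and that $\alpha_1$ and $\beta_2$ are integrable. Then $L(b)$ can be computed exactly in a number of arithmetic operations polynomial in $n$.*

The corollary covers the Raftery family and the mixtures of independence and comonotonicity (Nelsen, 2006). After the substitution $t=e^{-x}$, which reverses both rankings, it covers the bivariate exponential models of Freund (1961) and of Marshall and Olkin (1967). The exponential delay copulas studied by Baringhaus and Grübel (2026) also come from single-pair distributions.

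## 3. Predictive distribution of compatible rankings

Let $\mathrm P$ and $L$ now include integration over a prior on the copula, and write $\mathrm P(\,\cdot\mid b)$ for conditioning on $S\in\mathcal C(b)$. The predictive distribution is
$$
p(s)=L(s^{-1})/L(b),\qquad s\in\mathcal C(b)
$$
(Guillotte et al., 2018, Section 3.2).

The Kendall distance $d_\tau(s,s')$ counts the pairs of objects that $s$ and $s'$ order differently. If this is the loss, the Bayes prediction minimizes $\sum_s d_\tau(\,\cdot\,,s)\,p(s)$. Such a minimizer is explicit when pairwise majorities are transitive; see, for instance, Korba, Clémençon and Sibony (2017). A mild form of positive dependence guarantees transitivity here.

For $(U,V)$ distributed according to a copula $C$, let $\eta(u,v)=\mathrm P(V\le v\mid U=u)$. The copula is *stochastically increasing* if $\eta$ has a version that is nonincreasing in $u$. Let $\mathcal F$ be the class of all such copulas. It contains the positively dependent members of the Gaussian, Clayton, Gumbel, Frank, FGM and Marshall–Olkin families. For an unrated object $a$, put
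$$
q(a,j)=\mathrm P\{S(a)>S(b_j)\mid b\}.
$$

**Theorem 3.1.** *For any prior on $\mathcal F$, there is a unique $\tilde s\in\mathcal C(b)$ that keeps the unrated objects in the expert's order and puts $a$ above $b_j$ exactly when $q(a,j)>1/2$. It minimizes the posterior expected Kendall distance to $S$.*

We call $\tilde s$ the *Bayes ranking*.

## 4. Laplace copula family

### 4.1. Prior distributions

For a nondecreasing function $f$ on $[0,\infty)$, let $C_f$ be the copula of $(X,Y)$, where
$$
Y=f(X)+Z.
$$
Here $X$ is standard exponential, and $Z$ is independent of $X$ with density $e^{-|z|}/2$. The copula $C_f$ has a positive density and belongs to $\mathcal F$. Ranks ignore increasing transformations, so this is a regression model in which the scales of both grades are unknown. We consider two priors.

- Under $\Pi_\theta$, with $\theta>0$, the function is $f(x)=\theta x$.
- Under $\Pi_{\kappa,\mu}$, with $\kappa,\mu>0$, the function $f$ is a compound Poisson process. Its jumps arrive at rate $\kappa$ and are exponential with rate $\mu$.

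The second prior has mean $\kappa x/\mu$, and its paths can approximate any nondecreasing function that starts at zero. Neither prior depends on $n$ or $m$.

Let $\xi_i=f(X_{(i)})$, where $X_{(1)}<\dots<X_{(n)}$ are the expert's ordered grades.

**Lemma 4.1.** *The increments $\xi_{i+1}-\xi_i$, $0<i<n$, are independent. The $i$th is zero with probability $p_i$ and is otherwise exponential with rate $\lambda_i$, where*
$$
p_i=0,\quad\lambda_i=\frac{n-i}{\theta}\quad\text{under }\Pi_\theta,
\qquad
p_i=\frac{n-i}{n-i+\kappa},\quad\lambda_i=\mu p_i\quad\text{under }\Pi_{\kappa,\mu}.
$$

### 4.2. Marginal rank likelihood

The data enter through the array
$$
d(i,k)=\#\{h\le k: b_h>i\}+\#\{h>k: b_h\le i\},\qquad 0\le i\le n,\quad 0\le k\le m.
$$
It counts the rated objects that are among the expert's $i$ worst or the user's $k$ worst, but not both.

For $0<i<n$, put $\nu_i=(1-p_i)\lambda_i$. For $i\in\{0,n\}$, put $p_i=\lambda_i=0$ and $\nu_i=1$. Let
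$$
r(i,k)=\lambda_i+d(i,k),
$$
except that $r(0,0)=r(n,m)=1$. For $j\le j'$, define
$$
K_i(j,j')=p_i\mathbf 1(j=j')+\nu_i\prod_{k=j}^{j'}\frac1{r(i,k)} .
$$
Finally, let $y_k$ be the user's grade of $b_k$, and let $J_i=\#\{k:y_k<\xi_i\}$.

**Theorem 4.2.** *Under either prior,*
$$
L(b)=2^{-m}\sum_{0=z_0\le z_1\le\dots\le z_{n+1}=m}\ \prod_{i=0}^nK_i(z_i,z_{i+1}). \tag{2}
$$
*The posterior probability that $(J_1,\dots,J_n)=(z_1,\dots,z_n)$ is proportional to the corresponding term.*

Under $\Pi_\theta$, formula (2) reads
$$
L(b)=\frac{(n-1)!}{2^m\,\theta^{n-1}}\sum_{\text{paths}}\ \prod_{(i,k)\in\text{path}}\frac1{r(i,k)},
$$
where the sum is over the lattice paths from $(0,0)$ to $(n,m)$ with unit steps right and up. For example, take $\theta=1$ and $n=3$. The permutations $123$, $132$, $213$, $231$, $312$, $321$ have probabilities $313$, $145$, $202$, $70$, $79$, $55$, each divided by $864$.

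For $n=2$ we get $L(1,2)=(2+x+x^2)/4$ with $x=\theta/(1+\theta)$. Hence Kendall's tau is
$$
\tau=\frac{\theta(1+2\theta)}{2(1+\theta)^2},
$$
which increases from $0$ to $1$. Replacing $\theta$ by $-\theta$ amounts to reversing the list $b$, and $\theta=0$ is independence. The family therefore covers all of $(-1,1)$. A prior on $\theta$ adds only a one-dimensional integral.

### 4.3. Location of the Bayes ranking

Formula (2) favours paths along which $d$ is small. The next result makes this precise for every data set, with no assumption on how the data arose.

**Theorem 4.3.** *Under $\Pi_{\kappa,\mu}$ there is a constant $A=A(\kappa,\mu)$ such that the following holds for all $m<n$, all $b$, all unrated $a$, and all $1\le j\le m$ and $0\le l\le m$.*

(i) *If $l>j$ and $(l-j)\{\min_{i\ge a}d(i,l)-\min_i d(i,l)\}\ge Am\log n$, then $q(a,j)>1/2$.*

(ii) *If $l<j-1$ and $(j-1-l)\{\min_{i<a}d(i,l)-\min_i d(i,l)\}\ge Am\log n$, then $q(a,j)<1/2$.*

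## 5. Algorithms

The first two algorithms are a forward recursion and a backward sampler, as in exact inference for change points (Fearnhead, 2006).

**Algorithm 1 (rank likelihood).** Set $H_0(k)=\mathbf 1(k=0)$ and $G_i(-1)=0$. For $i=0,\dots,n$ and $k=0,\dots,m$, compute
$$
G_i(k)=\frac{G_i(k-1)+H_i(k)}{r(i,k)},\qquad H_{i+1}(k)=p_iH_i(k)+\nu_iG_i(k).
$$
Return $2^{-m}H_{n+1}(m)$.

**Algorithm 2 (drawing a compatible ranking).** Run Algorithm 1 and set $k=m$.

1. For $i=n,\dots,0$, skip column $i$ with probability $p_iH_i(k)/H_{i+1}(k)$. If it is not skipped, mark $(i,k)$ and repeat the following trial until it first fails: with probability $G_i(k-1)/\{G_i(k-1)+H_i(k)\}$, decrease $k$ by one and mark $(i,k)$.
2. Read the marked points as the intervals into which the $\xi$'s and $y$'s cut the line, where $(i,k)$ has $i$ of the $\xi$'s and $k$ of the $y$'s to its left. Give the bounded intervals independent exponential lengths with rates $r(i,k)$. This determines $(\xi,y)$ up to a shift.
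3. Give $b_k$ the grade $y_k$. Give each unrated $a$ the grade $\xi_a+Z_a$, with independent Laplace variables $Z_a$. Return the ranks of the grades.

**Algorithm 3 (Bayes ranking).** Merge the list $b$ with the increasing list of unrated objects. To compare $a$ with $b_j$, proceed as follows.

1. Run Algorithm 1, changing the sign of $H_a(k)$ for $k<j$ before it is used. Call the output $L_1$.
2. Repeat step 1 with every $r(i,k)$ increased by $|\mathbf 1(i\ge a)-\mathbf 1(k\ge j)|$. Call the output $L_2$.
3. Put $a$ above $b_j$ if and only if $L_1>L_2$.

**Theorem 5.1.** *Under either prior:*

(i) *Algorithm 1 returns $L(b)$ in $O(nm)$ arithmetic operations, so that any predictive probability costs $O(n^2)$;*

(ii) *Algorithm 2 returns an exact draw from $p$, at a further cost of $O(n\log n)$ per draw;*

(iii) *Algorithm 3 returns $\tilde s$ in $O(n^2m)$ operations.*

## 6. Comparisons with other recommender systems

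### 6.1. The oracle and the minimax rate

Now let the grades $(U_i,V_i)$ be iid from an arbitrary copula $C\in\mathcal F$, and put $\phi=1-2\eta$. Consider an oracle who knows $C$, all the expert's grades, and the user's grades of the rated objects. As in Theorem 3.1, the oracle's best ranking $s^\circ$ keeps the unrated objects in the expert's order. It puts an unrated object with expert grade $u$ above a rated object with user grade $v$ exactly when $\phi(u,v)>0$.

The *regret* of a predicted ranking $\sigma$ is
$$
\mathrm{Reg}_C(\sigma)=\mathrm E_C\,d_\tau(\sigma,S)-\mathrm E_C\,d_\tau(s^\circ,S).
$$
Let $\mathcal F_M$ consist of the copulas in $\mathcal F$ that have a density bounded below by $1/M$ and for which $\phi$ is $M$-Lipschitz in each argument. Every FGM copula with $0\le\theta<1$, and every Frank copula with positive parameter, lies in some $\mathcal F_M$.

**Theorem 6.1.** *Let $\tilde s$ be the Bayes ranking for $\Pi_{\kappa,\mu}$. For all $1\le m<n$,*
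$$
\sup_{C\in\mathcal F}\frac{\mathrm{Reg}_C(\tilde s)}{m(n-m)}\le A_0\Bigl(\frac{\log n}{m}\Bigr)^{1/2},
\qquad
\sup_{C\in\mathcal F_M}\frac{\mathrm{Reg}_C(\tilde s)}{m(n-m)}\le A_M\Bigl(\frac{\log n}{m}\Bigr)^{2/3},
$$
*where $A_0$ depends only on $(\kappa,\mu)$ and $A_M$ only on $(\kappa,\mu,M)$.*

The same prior attains both rates, without tuning. No other method can improve on either by more than the logarithm.

**Theorem 6.2.** *There is an absolute constant $\gamma>0$ such that, for all $1\le m<n$, all $M\ge3$ and every predictor $\sigma$,*
$$
\sup_{C\in\mathcal F}\frac{\mathrm{Reg}_C(\sigma)}{m(n-m)}\ge\gamma m^{-1/2},
\qquad
\sup_{C\in\mathcal F_M}\frac{\mathrm{Reg}_C(\sigma)}{m(n-m)}\ge\gamma m^{-2/3}.
$$
*This holds even if $\sigma$ may use the grades known to the oracle.*

Theorem 6.1 concerns the predicted ranking, and takes the direction of dependence as known. It does not assert that the whole predictive distribution is accurate when the model is wrong.

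### 6.2. The posterior mode

The FGM copula has density $c_\theta(u,v)=1+\theta(2u-1)(2v-1)$, for $\theta\in[-1,1]$.

**Theorem 6.3.** *Let $C$ be the FGM copula with parameter $\theta_0\in(0,1)$. Let $\hat s$ be a mode of the predictive distribution in the FGM model, for any fixed prior on $[-1,1]$ whose support contains $\theta_0$. If $m/n\to\zeta\in(0,1)$, then*
$$
\liminf_{n\to\infty} n^{-2}\,\mathrm{Reg}_C(\hat s)>0 .
$$

This covers the Beta and Jeffreys priors of Guillotte et al. (2018), and even the point mass at the truth. Rankings near the oracle's become exponentially more probable when the expert's favourite unrated objects are moved to the very top, although this move increases the loss. On the same data, Algorithm 3 with $\Pi_{\kappa,\mu}$ has regret $O(n^{4/3}\log^{2/3}n)$.

## Appendix A. Proofs

*Proof of Theorem 2.1.* By exchangeability,
$$
L(b)=n!\,\mathrm P(X_1<\dots<X_n,\ Y_{b_1}<\dots<Y_{b_m}).
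$$
Almost surely, the only ties among these variables are of the form $X_i=Y_i$. Read the variables in increasing order. Step right for an $X$, up for a $Y$, and diagonally for a tie. This partitions the event according to paths from $(0,0)$ to $(n,m)$, where a diagonal step into $(i,j)$ requires $b_j=i$.

The path determines, for every rated object, which of its two grades is smaller. On each part of the partition, the joint density of the step times is therefore a product with one factor per step. The factor for a step into $(i,j)$ is $\alpha^{ij}$, $\beta^{ij}$ or $\chi$, according as the step is rightward, upward or diagonal.

Let $F_{ij}(t)$ be the sum, over paths ending at $(i,j)$, of the integral of this product over increasing step times in $(0,t)$. Splitting off the last step gives (1), by Tonelli's theorem. ∎

*Proof of Corollary 2.2.* Dropping the order constraints between different objects bounds $F_{ij}$ by $\max(1,\int\alpha_1,\int\beta_2)^n$. All the integrals in (1) are thus finite.

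By induction, $F_{ij}$ is a linear combination of functions $t^\gamma\log^kt$, where $k=O(n)$ and $\gamma$ is a sum of at most $2n$ elements of a fixed finite set. There are polynomially many such functions. Once like terms are collected, an integrable combination contains only exponents $\gamma>-1$. So each step of (1) can be done term by term, using integration by parts. ∎

*Proof of Theorem 3.1.* Condition on the copula, the expert's grades, and the user's grades of the rated objects. The remaining grades are then independent, with distribution functions $\eta(U_{(a)},\cdot)$, and they increase stochastically with $a$.

Hence $q(a,j)$ is nondecreasing in $a$. It is clearly nonincreasing in $j$, so $\tilde s$ is well defined. Since ties have probability zero, also $\mathrm P\{S(a)<S(a')\mid b\}\ge1/2$ for unrated $a<a'$. Thus $\tilde s$ gives every pair an order of posterior probability at least $1/2$, and so minimizes each term of the expected Kendall distance. ∎

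*Proof of Lemma 4.1.* The spacings $X_{(i+1)}-X_{(i)}$ are independent and exponential with rates $n-i$. This settles the case of $\Pi_\theta$.

Under $\Pi_{\kappa,\mu}$, the process $f$ has stationary independent increments and is independent of the $X_i$. The increments of $\xi$ are therefore independent, and
$$
\mathrm E\,e^{-t(\xi_{i+1}-\xi_i)}=\frac{n-i}{n-i+\kappa t/(\mu+t)}=p_i+(1-p_i)\frac{\mu p_i}{\mu p_i+t},\qquad t\ge0. \qquad ∎
$$

*Proof of Theorem 4.2.* Given $\xi$, the vector $y$ has density $2^{-m}\exp(-\sum_h|y_h-\xi_{b_h}|)$. The event $S\in\mathcal C(b)$ is $y_1<\dots<y_m$. By translation invariance we may take $\xi_1=0$.

Fix the values $J_i=z_i$ and the set $I=\{i:\xi_{i+1}>\xi_i\}$. Necessarily $z_i=z_{i+1}$ for $i\in\{1,\dots,n-1\}\setminus I$. The $\xi$'s and $y$'s cut the line into intervals, labelled as in Algorithm 2 by
$$
(i,k),\qquad i\in I\cup\{0,n\},\quad z_i\le k\le z_{i+1}.
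$$
Only $(0,0)$ and $(n,m)$ are unbounded. Let $w_{ik}$ be the lengths of the other $m+|I|$ intervals. The change of variables from $y$ and the positive increments of $\xi$ to $w$ is linear, has unit Jacobian, and maps onto the positive orthant.

The interval $(i,k)$ lies between $y_h$ and $\xi_{b_h}$ for exactly $d(i,k)$ values of $h$. Thus
$$
\sum_h|y_h-\xi_{b_h}|=\sum_{i,k}d(i,k)\,w_{ik},\qquad \xi_{i+1}-\xi_i=\sum_kw_{ik}.
$$
By Lemma 4.1, the joint density of $(z,I,w)$ on the event $S\in\mathcal C(b)$ is
$$
2^{-m}\prod_{0<i<n,\ i\notin I}p_i\ \prod_{i\in I}\nu_i\ \prod_{i,k}e^{-r(i,k)w_{ik}}. \tag{3}
$$
Integrating over $w$ and summing over $I$ gives $2^{-m}\prod_iK_i(z_i,z_{i+1})$. ∎

We record two facts for later use. By (3), given $b$, $J$ and $I$, the $w_{ik}$ are independent and exponential with rates $r(i,k)$. By the form of the Laplace distribution function,
$$
2q(a,j)-1=\mathrm E\bigl[\operatorname{sgn}(\xi_a-y_j)\,\{1-e^{-|\xi_a-y_j|}\}\bigm|b\bigr]. \tag{4}
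$$

*Proof of Theorem 4.3.* Put $\rho=\min\{1,\mu/(1+\kappa)\}$ and $R=m+\mu$. For $0<i<n$ we have $1/p_i=1+\kappa/(n-i)$ and $\nu_i=\mu\kappa(n-i)/(n-i+\kappa)^2$. It follows that, for some $A'=A'(\kappa,\mu)$,
$$
\rho\le r\le R,\quad 0\le\lambda_i\le\mu,\quad \nu_i\ge n^{-A'},\quad \prod_{0<i<n}p_i\ge n^{-A'},\quad \prod_{i=0}^n(1+\nu_i)\le n^{A'}. \tag{5}
$$
Only (3), (4) and (5) will be used. The reflection $(i,k)\mapsto(n-i,m-k)$ preserves the form of (3) and the bounds (5), and it turns (ii) into (i). So it suffices to prove (i).

*Step 1: comparing columns.* Since $d(n,m)=0$, the hypothesis forces $l<m$. Let $i_0$ minimize $r(\cdot,l)$, and put $\Delta=\min_{i\ge a}r(i,l)-r(i_0,l)$. Then
$$
(l-j)\Delta\ge m(A\log n-\mu). \tag{6}
$$
For large $A$ this is positive, so $i_0<a$. For $i\ge i_0$,
$$
d(i,k)-d(i_0,k)=\sum_{h:\,i_0<b_h\le i}\{\mathbf 1(h>k)-\mathbf 1(h\le k)\}, \tag{7}
$$
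which is nonincreasing in $k$. Hence
$$
r(i,k)\ge r(i_0,k)+\Delta\,\mathbf 1(i\ge a),\qquad i\ge i_0,\quad 1\le k\le l. \tag{8}
$$

*Step 2: rerouting a path.* Write $W(z)=\prod_iK_i(z_i,z_{i+1})$, and suppose that $z_a\le j$. Let $i_1=\max\{i:z_i<l\}$, so that $a\le i_1\le n$. Obtain $z'$ from $z$ by setting $z_i'=l$ for $i_0<i\le i_1$. Only the factors with $i_0\le i\le i_1$ change.

For $z_{i_0}\le k<l$, let $\iota(k)$ be the index $i$ with $z_i\le k<z_{i+1}$. Let $D=\{i:i_0\le i<i_1,\ z_i<z_{i+1}\}$. For $i<n$, a factor with $z_i=z_{i+1}$ is at most one. Therefore
$$
\prod_{i=i_0}^{i_1}K_i(z_i,z_{i+1})\le K_{i_1}(l,z_{i_1+1})\prod_{k=z_{i_0}}^{l-1}\frac1{r(\iota(k),k)}\prod_{i\in D}\frac{\nu_i}{r(i,z_{i+1})},
$$
whereas
$$
\prod_{i=i_0}^{i_1}K_i(z'_i,z'_{i+1})\ge K_{i_1}(l,z_{i_1+1})\,\nu_{i_0}\prod_{k=z_{i_0}}^{l}\frac1{r(i_0,k)}\prod_{i_0<i<i_1}p_i .
$$
The ratio $r(i_0,k)/r(\iota(k),k)$ is at most $R/\rho$ for $k=0$, and at most one for $k\ge1$, by (8). For $j\le k<l$ we have $\iota(k)\ge a$, so the ratio is at most $1-\Delta/R$. Using (5), and (8) once more,
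$$
\frac{W(z)}{W(z')}\le\frac{R^2n^{2A'}}{\rho}\,e^{-(l-j)\Delta/R}\prod_{i\in D}\frac{\nu_i}{r(i_0,z_{i+1})}. \tag{9}
$$

*Step 3: summing over paths.* Given $i_1$ and $z'$, the sequence $z$ is determined by the two sets $D$ and $\{z_{i+1}:i\in D\}$. The sum over these $z$ of the last product in (9) is thus at most
$$
\prod_{i=0}^n(1+\nu_i)\prod_{k=1}^m\Bigl\{1+\frac1{r(i_0,k)}\Bigr\}.
$$
With $N=\#\{h:b_h\le i_0\}$, we have $r(i_0,k)\ge d(i_0,k)\ge|k-N|$. So the second product is at most $(1+1/\rho)(m+1)^2$.

Sum (9) over $z$, $z'$ and the at most $n$ values of $i_1$. By Theorem 4.2,
$$
\delta:=\mathrm P(J_a\le j\mid b)\le n^{A''}e^{-(l-j)\Delta/R}
$$
for some $A''=A''(\kappa,\mu)$. Since $R\le(1+\mu)m$, inequality (6) gives $\delta<1/(R+2)$ once $A$ is large enough.

On the event $J_a>j$, the difference $\xi_a-y_j$ is at least one of the lengths $w_{ik}$. That length is conditionally exponential with rate at most $R$. By (4),
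$$
2q(a,j)-1\ge\frac{1-\delta}{R+1}-\delta>0. \qquad ∎
$$

*Proof of Theorem 5.1.* By induction on $k$,
$$
G_i(k)=\sum_{j\le k}H_i(j)\prod_{h=j}^k\frac1{r(i,h)}.
$$
Thus $H_{i+1}(k)=\sum_{j\le k}H_i(j)K_i(j,k)$, and (i) follows from (2).

Step 1 of Algorithm 2 picks each term of the two recursions with probability proportional to its value. These probabilities telescope, so $(J,I)$ is drawn from its posterior distribution. Step 2 draws $w$ from its conditional distribution in (3), and step 3 draws the unrated grades from theirs. There are $O(n)$ draws and one sort, which proves (ii).

For (iii), note that $\operatorname{sgn}(\xi_a-y_j)=-1$ exactly when $J_a<j$, and that
$$
|\xi_a-y_j|=\sum_{i,k}|\mathbf 1(i\ge a)-\mathbf 1(k\ge j)|\,w_{ik}.
$$
Integrating (4) against (3) gives $2q(a,j)-1=(L_1-L_2)/L(b)$. The merge needs fewer than $n$ comparisons, and Theorem 3.1 applies. ∎

The remaining proofs use the following description of the regret. Give each pair of objects the weight $|2\omega-1|$, where $\omega$ is the probability of one of its two orders given the oracle's information. The regret of $\sigma$ is the expected total weight of the pairs on which $\sigma$ and $s^\circ$ disagree.

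Call a pair *mixed* if exactly one of its objects is rated. Its weight is $|\phi(u,v)|$, where $u$ is the expert's grade of the unrated object and $v$ is the user's grade of the rated one. For a mixed pair fixed before the grades are drawn, $(u,v)$ is uniform on the unit square.

*Proof of Theorem 6.1.* Let $\varepsilon=\max(A,48)\,m^{-1}\log n$. Only mixed pairs contribute to the regret of $\tilde s$, so the normalized regret is at most one. We may therefore assume $\varepsilon<1/16$.

*Step 1: a good event.* Let $C_m$ be the empirical measure of the $m$ rated pairs. By Bernstein's inequality, a fixed rectangle $Q$ satisfies
$$
|C_m(Q)-C(Q)|\le\{2xC(Q)/m\}^{1/2}+x/m
$$
with probability at least $1-2e^{-x}$. Apply this with $x=6\log n$ to the at most $n^4$ rectangles with corners in $\{0,1/m,\dots,1\}^2$. Every rectangle lies between two of these whose $C$-measures differ by at most $4/m$. So, with probability at least $1-1/n$,
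$$
|C_m(Q)-C(Q)|\le\tfrac12\bigl[\{\varepsilon C(Q)\}^{1/2}+\varepsilon\bigr]\quad\text{for all rectangles }Q. \tag{10}
$$

*Step 2: pairs that are ordered correctly.* Assume (10). Consider an unrated object $a$ with expert grade $u$, and a rated object $b_j$ with user grade $v$. Suppose there are $0<h\le u$ and $0<t\le1-v$ such that
$$
B:=\int_{u-h}^u\phi(w,v+t)\,dw\ \ge\ \max\{4(h\varepsilon)^{1/2},\,16\varepsilon/t\}. \tag{11}
$$
We claim that $\tilde s$ puts $a$ above $b_j$.

Since $B\le1$ and $t\le1$, both are at least $16\varepsilon$. Let $l$ be the number of rated objects with user grade at most $v+t$. By (10), $l-j\ge mt/2$.

Let $i_0$ be the number of objects with expert grade at most $u-h$. For $i\ge a$, write the expert's grade of $i$ as $u-h+xh$, with $x\ge1$. Since $\phi$ is nondecreasing in its first argument, the integral of $\phi(\cdot,v+t)$ over $[u-h,u-h+xh]$ is at least $xB$. Identity (7), and (10) applied to two rectangles, give
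$$
d(i,l)-d(i_0,l)\ge m\{xB-(xh\varepsilon)^{1/2}-\varepsilon\}\ge mB/2 .
$$
The product in Theorem 4.3(i) is therefore at least $m^2Bt/4\ge Am\log n$. This proves the claim.

It remains to bound the integral of $\phi_+=\max(\phi,0)$ over the points $(u,v)$ where (11) cannot be met. The negative part is treated in the same way, by reflecting the square and using Theorem 4.3(ii). The failure of (10) adds at most $1/n\le\varepsilon$ to the normalized regret.

*Step 3: the class $\mathcal F$.* Take $t=4\varepsilon^{1/2}$ and fix $v\le1-t$. If $\int_0^u\phi_+(w,v+t)\,dw\ge t$, then (11) holds with $u-h$ the point where $\phi(\cdot,v+t)$ becomes positive. The other values of $u$ form an interval with endpoints $0$ and $u_1$, and
$$
\int_0^{u_1}\phi_+(u,v)\,du\le t+\int_0^1\{\phi(u,v)-\phi(u,v+t)\}\,du=3t .
$$
The strip $v>1-t$ contributes at most $t$. The total is at most $16\varepsilon^{1/2}$.

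*Step 4: the class $\mathcal F_M$.* Let $h=\min(u,\varepsilon^{1/3})$, write $\phi$ for $\phi(u,v)$, and suppose that $\phi\ge12M(\varepsilon/h)^{1/2}$. Then $\phi\ge4Mh$. Take $t=\phi/(4M)$, which is at most $1-v$ because $\phi(u,1)=-1$. The Lipschitz condition gives $B\ge h\phi/2$, and (11) follows.

For fixed $u$, the function $\phi(u,\cdot)$ decreases at rate at least $2/M$. The values of $v$ with $0<\phi<12M(\varepsilon/h)^{1/2}$ thus contribute at most $\min(1,36M^3\varepsilon/h)$. The integral of this bound over $u$ is $O\{\varepsilon^{2/3}+\varepsilon\log(1/\varepsilon)\}=O(\varepsilon^{2/3})$. ∎

*Proof of Theorem 6.2.* We use the methods of Le Cam and Assouad (Tsybakov, 2009, Chapter 2). Let two copulas in $\mathcal F$ have densities $c^+$ and $c^-$, each at most three times the other, with $\int(\sqrt{c^+}-\sqrt{c^-})^2\le1/m$. Suppose that, on a set $G$, the functions $\phi^+$ and $\phi^-$ have opposite signs and absolute values at least $\beta$.

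Fix a mixed pair. When $(u,v)\in G$, either order is wrong for one of the two copulas. Summed over the two, the regret arising from $G$ is therefore at least $\beta\int\mathbf 1_G(u,v)\min(P^+,P^-)$, where $P^\pm$ are the joint densities of the grades known to the oracle.

Bound both densities of the pair's rated object below by $c^+/3$. For the other $m-1$ rated objects, use $\int\min(P,P')\ge\frac12(\int\sqrt{PP'})^2$. The summed regret is then at least
$$
\frac{\beta|G|}{6}\Bigl(1-\frac1{2m}\Bigr)^{2(m-1)}\ge\frac{\beta|G|}{6e}, \tag{12}
$$
where $|G|$ is the area of $G$.

For the first bound, let $\delta=1/(16\sqrt m)$. Cut the $u$-axis into thirds, and cut the $v$-axis at $5/12$ and $7/12$. Let $c^\pm$ be constant on the nine cells. Given the first, second and last third, let the three $v$-intervals have conditional probabilities
$$
(\tfrac58\mp\delta,\ \tfrac14,\ \tfrac18\pm\delta),\qquad(\tfrac12\pm\delta,\ 0,\ \tfrac12\mp\delta),\qquad(\tfrac18,\ \tfrac14,\ \tfrac58).
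$$
These are copulas in $\mathcal F$. Their densities are within a factor of three, and $\int(\sqrt{c^+}-\sqrt{c^-})^2\le10\delta^2$. On the central cell, of area $1/18$, we have $\phi^\pm=\mp2\delta$. Now apply (12).

For the second bound, let $N=\lceil m^{1/3}\rceil$ and $\omega\in\{-1,1\}^N$. Put $c_\omega(u,v)=1+g_\omega(u)(2v-1)$, where
$$
g_\omega(u)=\frac u2-\frac14+\frac{\omega_k}{4\pi N}\sin(2\pi Nu),\qquad \frac{k-1}N\le u\le\frac kN .
$$
Then $\int g_\omega=0$, $0\le g_\omega'\le1$, $|g_\omega|\le1/4$ and $\phi_\omega=1-2v+2g_\omega(u)v(1-v)$. So these copulas lie in $\mathcal F_3$. Two of them that differ only in $\omega_k$ have $\int(\sqrt{c^+}-\sqrt{c^-})^2\le N^{-3}$.

Let $\phi_0$ correspond to $\omega=0$, and let $\beta=1/(150N)$. Let $G_k$ be the part of the $k$th strip where $|\sin(2\pi Nu)|\ge1/2$ and $|\phi_0|\le\beta$. Since $|\partial\phi_0/\partial v|\le5/2$, its area is at least $8\beta/(15N)$. On $G_k$ we have $1/4\le v\le3/4$, so $|\phi_\omega-\phi_0|\ge3/(64\pi N)\ge2\beta$. Thus (12) applies to each $G_k$. Averaging over $\omega$ and summing over $k$ bounds the normalized regret below by a constant times $\beta^2$. ∎

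*Proof of Theorem 6.3.* Suppose that the regret is $o(n^2)$ along a subsequence. Statements about the data below hold with probability tending to one along it.

*Step 1: the latent grades given the mode.* By Theorem 2.2 of Guillotte et al. (2018),
$$
n!\,\mathrm P(S=s)=\mathrm E\,e^{\Lambda(s)},\qquad\Lambda(s)=\sum_{i=1}^n\log c_\theta(u_i,v_{s(i)}).
$$
Here $\theta$ follows the prior, $u$ and $v$ are vectors of uniform order statistics, and the three are independent. Let $\mathrm Q$ be their law reweighted by $e^{\Lambda(\hat s)}/\{n!\,\mathrm P(S=\hat s)\}$. Since $\hat s$ is a mode,
$$
\mathrm E_{\mathrm Q}\,e^{\Lambda(s)-\Lambda(\hat s)}\le1,\qquad s\in\mathcal C(b). \tag{13}
$$

There are $n!/m!$ compatible rankings, so $n!\,\mathrm P(S=\hat s)\ge m!\,L(b)$. The likelihood ratio of $\theta_0$ to independence is $m!\,L_{\theta_0}(b)$. Consider the event that Kendall's tau of the rated objects exceeds $\theta_0/9$. Its probability tends to one under $\theta_0$. Under independence it is at most $e^{-2\gamma_0n}$ for some $\gamma_0>0$ (Hoeffding, 1963). Hence $m!\,L_{\theta_0}(b)\ge e^{\gamma_0n}$ with probability tending to one.

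Moreover, $c_\theta\ge e^{-\gamma_0/2}c_{\theta_0}$ for $\theta$ in a neighbourhood of $\theta_0$, which has positive prior mass. So $n!\,\mathrm P(S=\hat s)\ge e^{2\theta_1n}$ for some constant $\theta_1>0$. The weight defining $\mathrm Q$ is then at most $(1+|\theta|)^ne^{-2\theta_1n}$.

Put $u_0=v_0=0$. Before reweighting, the event $u_{i+k}-u_i\le x$ has probability at most $2^nx^k$. For a small enough constant $x_0\in(0,1/2)$, it follows that $\mathrm Q(\Omega)\to1$, where $\Omega$ is the event that $|\theta|\ge\theta_1$ and
$$
u_{i+k}-u_i\ge x_0,\quad v_{i+k}-v_i\ge x_0\qquad\text{whenever }k\ge\zeta(1-\zeta)n/20 .
$$

Let $N_s(i,k)=\#\{h\le i:s(h)\le k\}$. Since $\partial_u\partial_v\log c_\theta=4\theta/c_\theta^2$, summation by parts gives
$$
\Lambda(s')-\Lambda(s)=\sum_{i,k=1}^{n-1}\{N_{s'}(i,k)-N_s(i,k)\}\int_{u_i}^{u_{i+1}}\!\!\int_{v_k}^{v_{k+1}}\frac{4\theta}{c_\theta^2}. \tag{14}
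$$
Note that $4/c_\theta^2\ge1$.

*Step 2: sorting the unrated objects.* Each pair weight is almost surely positive, with a law that does not depend on $n$. So $\hat s$ and $s^\circ$ disagree on $o(n^2)$ pairs.

Rearrange the unrated objects, within the positions they occupy in $\hat s$, into the expert's order and into its reverse. Call the results $s^+$ and $s^-$. Both are compatible, and
$$
N_{s^-}\le N_{\hat s}\le N_{s^+}.
$$
If $N_{s^+}(i,k)-N_{\hat s}(i,k)=x$, then $\hat s$ inverts at least $x^2$ pairs of unrated objects. Hence $N_{s^+}-N_{\hat s}=o(n)$ uniformly. In particular, the set of unrated objects below any rated one changes by $o(n)$ elements, so $s^+$ also disagrees with $s^\circ$ on $o(n^2)$ pairs.

*Step 3: negative $\theta$.* Consider those $(i,k)$ for which the number of unrated objects up to $i$, and the number of their positions up to $k$, both lie between $(n-m)/3$ and $(n-m)/2$. On this rectangle, $N_{\hat s}-N_{s^-}\ge(n-m)/3-o(n)$. By (14), on $\Omega\cap\{\theta<0\}$,
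$$
\Lambda(s^-)-\Lambda(\hat s)\ge n\{\theta_1x_0^2(1-\zeta)/3-o(1)\}. \tag{15}
$$

*Step 4: positive $\theta$.* Fix $0<\delta<\zeta/30$. Let $T$ be the set of unrated objects above $(1-2\delta)n$, and let $T_0$ consist of those that are at most $(1-\delta)n$. Both $T_0$ and $T\setminus T_0$ have $(1-\zeta)\delta n+o(n)$ elements.

Since $|\eta(u,v)-v|\le1/4$, the oracle puts every unrated object above the rated ones with grade below $1/4$, and below those with grade above $3/4$. Therefore $s^+\ge m/5$ on $T$ and $s^+\le n-m/5$ on $T_0$. Otherwise, since $s^+$ keeps the unrated objects in order, it would disagree with $s^\circ$ on order $n^2$ pairs.

Obtain $s'\in\mathcal C(b)$ from $s^+$ by moving $T$ to the top, keeping the order within $T$ and within its complement. Let
$$
\mathcal A_k=\{h:s^+(h)\le k<s'(h)\},\qquad\mathcal B_k=\{h:s'(h)\le k<s^+(h)\}.
$$
These sets have the same size. The first lies in $T$, is empty for $k<m/5$, and contains $T_0$ for $n-m/5\le k\le n-m/10$. The second consists of rated objects that are consecutive in $b$.

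For the true copula, $c_{\theta_0}\le2$ and $\mathrm P(U\le1/2\mid V=v)\ge1/4$. By the Glivenko–Cantelli theorem, uniformly in $k$, the set $\mathcal B_k$ thus has at least $|\mathcal B_k|/4-o(n)$ elements up to $n/2$, and at most $4\delta|\mathcal B_k|+o(n)$ elements above $(1-2\delta)n$. Consequently,
$$
N_{s'}(i,k)-N_{s^+}(i,k)=|\mathcal B_k\cap[1,i]|-|\mathcal A_k\cap[1,i]|
$$
has the following properties:

- it is at least $(1-\zeta)\delta n/4-o(n)$ when $n/2\le i\le3n/4$ and $n-m/5\le k\le n-m/10$;
- it is nonnegative unless $i>(1-2\delta)n$ and $k\ge m/5$;
- it is always at least $-8\delta^2n-o(n)$.

On $\Omega\cap\{\theta>0\}$, the cells of (14) with a negative coefficient lie in $[x_0,1]^2$, where $c_\theta\ge2x_0$. Also $\Lambda(s^+)\ge\Lambda(\hat s)$ on this event. Hence
$$
\Lambda(s')-\Lambda(\hat s)\ge n\{\theta_1x_0^2(1-\zeta)\delta/4-8\delta^2/x_0^2-o(1)\}. \tag{16}
$$

The constants $\theta_1$ and $x_0$ do not depend on $\delta$. For small $\delta$, the right-hand sides of (15) and (16) therefore both tend to infinity. At least one of $\Omega\cap\{\theta<0\}$ and $\Omega\cap\{\theta>0\}$ has $\mathrm Q$-probability above $1/3$. So $s^-$ or $s'$ violates (13), a contradiction. ∎
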